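\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\la{\leftarrow}
\def\ra{\rightarrow}
\def\eqb{\equiv_{\beta}}
\def\Nat{\mathit{Nat}}
\def\Bool{\mathit{Bool}}
\def\Id{\mathit{Id}}
\def\List{\mathit{List}}
\def\true{\mathit{true}}
\def\false{\mathit{false}}
\def\inn{\mathit{in}}
\def\out{\mathit{out}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\head}[1]{\par\vspace{8pt}\noindent{\bf #1:}}
\newcommand{\pf}{\par\noindent{\bf Proof:} }

\begin{document}
\begin{center}
{\Large\bf The Undecidability of Pattern Matching at Every
Observationally Infinite Type of System $F$}\\[20pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We prove that in system $F$ pattern matching with one unknown of a fixed closed
type $T$ is undecidable whenever $T$ has infinitely many observationally
distinct closed terms. This holds modulo $\beta$ and modulo $\beta\eta$.
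Solutions may contain free variables, as in Dowek's theorem, which is the case
$T=\Nat$. For two classes of closed types, the positive types and the algebraic
types, we determine exactly when the problem is decidable. In particular it is
undecidable at the type $\Bool\ra\Bool$.

\section*{Introduction}

A {\it pattern matching} problem asks for a value of an unknown $x$ that makes a
term $a$ equal to a given closed term $b$. Dowek \cite{Dowek} showed that this
problem is undecidable in Girard's system $F$ when $x$ has the type $\Nat$ of
Church numerals. In his proof the unknown is a number and the pattern applies a
primitive recursive function to it. The proof carries over to the types from
which a closed term can extract every numeral, but it does not say what happens
at other types.

Later work has mostly concerned simple types. Loader \cite{Loader} proved that
matching modulo $\beta$ is undecidable there, and Joly \cite{Joly} and
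Dudenhefner \cite{Dudenhefner} gave other proofs. These results use unknowns of
specially designed types of high order, and equality without $\eta$. For
$\beta\eta$ and one atomic type, Stirling \cite{Stirling} has given a decision
procedure.

Here we keep Dowek's problem and let the closed type $T$ of the unknown vary.
Our main result (Theorem 3) is that matching is undecidable, with or without
$\eta$, as soon as boolean observations distinguish infinitely many closed terms
of type $T$. Nothing is assumed about the form of $T$. We then give a decidable
necessary and sufficient condition for the decidability of matching at $T$
(Theorem 5) in two classes. The {\it positive} types include all closed prenex
types. The {\it algebraic} types include those built from the usual data types
\cite{BB} with products, sums, lists and arrows. For instance matching is
decidable at $\Bool\times\Bool$, but undecidable at $\Bool\ra\Bool$, and even at
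$\Id\ra\Id$, where $\Id=\Pi P.P\ra P$ has one closed normal term. Finally, the
main result becomes false if terms are counted modulo $\beta\eta$ instead of
modulo observation (Proposition 11).

There are two reductions. If a term of type $T$ can iterate, the pattern uses it
as a clock. Otherwise we use a place where the unknown instantiates a
polymorphic argument. One equation forces the solution to pass a number through
this argument and to check it, without revealing the number. A second equation
forces the check to succeed.

Several tools are borrowed. The filter for numerals and the pairing of two
equations come from \cite{Dowek}. Section 3 uses Reynolds' abstraction theorem
\cite{Reynolds}, with a condition on relations similar to strictness in
\cite{Wadler}. The coercions $W$ of Section 5 resemble those of Leroy
\cite{Leroy}. Looking for a repeated goal is the classical way to count
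inhabitants of a simple type \cite{Hindley}. In system $F$, Dowek and Jiang
\cite{DJ} enumerate the terms of positive types, and Pistone and Tranchini
\cite{PT} give a finiteness criterion based on cyclic paths.

\section{Girard's System $F$}

\head{Definition} Syntax

We use the explicitly typed calculus \cite{GLT}:
$$A::=X\mid A\ra A\mid \Pi X.A \qquad
t::=y\mid \lambda y{:}A.t\mid (t~t)\mid \lambda X.t\mid (t~A)$$
All terms are well-typed. A term is {\it closed} if it has no free term variable
and no free type variable. We write $\eqb$ for $\beta$-equivalence and $\equiv$
for $\beta\eta$-equivalence. We let
$$\bot=\Pi P.P \qquad \Bool=\Pi P.P\ra P\ra P \qquad
\Nat=\Pi P.P\ra(P\ra P)\ra P$$
The first and second projections of type $\Bool$ are $\true$ and $\false$, and
$\overline{n}$ is the Church numeral for $n$.

\head{Definition} Telescope

A {\it telescope} $\Delta$ is a list of declarations of type variables $X$ and
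of term variables $y:B$. The types $B$ are its {\it premises}. Every type can be
written in a unique way as $\Pi\Delta.X$, where a declaration $y:B$ is read as
``$B\ra$''. We call $X$ the {\it target} of this type, and speak of its
telescope and its premises. We write $\lambda\Delta.t$ for an iterated
abstraction, and $(t~E)$ for the application of $t$ to a list $E$ of types and
terms.

\head{Definition} Long Term

A term of type $\Pi\Delta.X$ is {\it long} if it has the form
$\lambda\Delta.(v~E)$, where $v$ is a variable and the terms in $E$ are long.

\head{Proposition 1} Both $\beta$- and $\beta\eta$-reduction are strongly
normalizing and confluent. Every term is $\beta\eta$-equivalent to a unique long
term, its {\it long form}. The long form of a $\beta$-normal term is computed by
$\eta$-expanding its maximal applications $(v~E)$.

\pf See \cite{GLT} \cite{Geuvers} \cite{DHW}.

\head{Remark} We use three consequences. First, if $(v~E)\equiv(v'~E')$ where
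$v$ and $v'$ are variables, then $v=v'$ and the two lists agree element by
element, up to $\equiv$. Second, a $\beta\eta$-class contains finitely many
$\beta$-normal terms, since they are $\eta$-reducts of the long form. Third,
$t\equiv\true$ implies $t\eqb\true$, since $\true$ is long and has no
$\eta$-redex.

\head{Definition} Stuck Term, Dead Term

A term is {\it stuck} if its long form is $\lambda\Delta.(v~E)$ with $v$ not
declared in $\Delta$. It is {\it dead} if all its instances by well-typed
substitutions are stuck.

A stuck term remains stuck when it is applied to a type or a term. The term
$\true$ is not stuck. Every term of type $\bot$ is stuck, because the telescope
of $\bot$ declares no term variable.

\head{Definition} Matching Problem

Let $T$ be a closed type. A {\it matching problem at $T$} is a pair
$\langle a,b\rangle$ of terms of the same type, where $a$ is typed in the
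context $[x:T]$ and $b$ is closed. A {\it $\beta$-solution} is a term $u$ of
type $T$, in an arbitrary context $\gamma$, such that $a[x\la u]\eqb b$. A
{\it $\beta\eta$-solution} is defined in the same way with $\equiv$. For
$T=\Nat$ this is the problem of \cite{Dowek}.

\head{Definition} Hard Type

The type $T$ is {\it hard} if from the definition of a unary primitive recursive
function $f$ one can compute a matching problem at $T$ that has a
$\beta$-solution if $f$ has a zero, and no $\beta\eta$-solution otherwise.

The existence of a zero is a $\Sigma^0_1$-complete problem, by Kleene's normal
form theorem, and solutions of matching problems can be enumerated. So matching
at a hard type is $\Sigma^0_1$-complete, both modulo $\beta$ and modulo
$\beta\eta$.

\head{Definition} Test, Observationally Infinite Type

We reserve a variable $c:\bot$, which is never declared in the contexts
$\gamma$. A {\it test} is a term $K$ of type $T\ra\Bool$ in the context
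$[c:\bot]$. It {\it accepts} $t$ if $(K~t)\equiv\true$. It {\it separates} two
terms if it accepts exactly one of them. The type $T$ is {\it observationally
infinite} if there is an infinite set of closed terms of type $T$ any two of
which are separated by some test.

A test need not use $c$. So a type with infinitely many closed terms modulo the
usual contextual equivalence is observationally infinite.

\head{Proposition 2} From the definition of a unary primitive recursive function
$f$ one can compute a closed term $h_f:\Nat\ra\Bool$ with the following
properties. If $f(k)=0$ then $(h_f~\overline{k})\eqb\true$. If $f$ has no zero
then for every term $s$ of type $\Nat$, in any context, $(h_f~s)$ is stuck or
equivalent to $\false$.

\pf Primitive recursive functions are effectively representable \cite{GLT}. So
there is a closed term $h$ such that $(h~\overline{n})$ $\beta$-reduces to
$\true$ if $f(n)=0$ and to $\false$ otherwise. Following \cite{Dowek}, we
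iterate the identity:
$$h_f=\lambda n{:}\Nat.(n~\Bool~(h~n)~\lambda y{:}\Bool.y)$$
Then $(h_f~\overline{n})\eqb(h~\overline{n})$. The long form of any $s:\Nat$ is
$\lambda P.\lambda p.\lambda g.(g~\dots(g~r)\dots)$, where $r$ is $p$ or has a
free head variable. In the first case $s$ is equivalent to a numeral. In the
second $(h_f~s)$ is stuck.

\section{The Shape of a Term}

From now on $T$ is a fixed closed type.

\head{Definition} Component

The type $T$ is an {\it even component}. The premises of an even component are
{\it odd components}, and the premises of an odd component are even components.
A type variable declared in the telescope of a component has the parity of this
component. A component is {\it clear} if its target is even, and {\it opaque} if
its target is odd.

Thus a term of type $T$ abstracts over the even variables and chooses the values
of the odd ones. Components are occurrences in $T$. Whenever we open a telescope
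we give fresh names to its variables, and we treat the renamed copies of a
component like the component itself.

An {\it environment} $\Sigma$ is a telescope whose premises are odd components.
Its term variables are called {\it hypotheses}. If $\sigma$ substitutes types
for the odd variables of $\Sigma$, then $\Sigma\sigma$ is obtained by deleting
the declarations of these variables and applying $\sigma$.

\head{Definition} Node, Shape

Let $u$ be a long term of type $T$ in a context $\gamma$. A {\it node} of $u$ is
a subterm $t$ with {\it data} $(\Sigma,A,\sigma)$, where $A$ is an even
component and $t$ has type $A\sigma$ in the context $\gamma,\Sigma\sigma$. The
nodes are defined from the root, which is $u$ with data
$(\emptyset,T,\emptyset)$.

If $A$ is opaque, the node is a leaf. If $A=\Pi\Delta.X$ is clear, the node is
called {\it clear}. Then $t=\lambda\Delta\sigma.(v~E)$, and there are three
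cases for its {\it body} $(v~E)$.
\begin{enumerate}
\item The variable $v$ is declared in $\gamma$. The node is a leaf.
\item We have $v:\Pi\Theta.Y$ in $\Sigma\Delta$, with $Y$ odd. The node is a
leaf, and its body is an {\it opaque call} of $u$. We can write $E=E_0E_1$,
where $E_0$ has the length of $\Theta$. The elements of $E_0$ are the {\it own
arguments} of the call.
\item We have $v:\Pi\Theta.Y$ in $\Sigma\Delta$, with $Y$ even. The node is
{\it inner}. Here $Y=X$ and $E$ has the length of $\Theta$. Let $\Sigma'$ be
$\Sigma\Delta$ followed by the type variables of $\Theta$, and let $\sigma'$
extend $\sigma$ by mapping these variables to the types in $E$. The children of
the node are the terms $t_i$ in $E$, with data $(\Sigma',A_i,\sigma')$, where
$A_i$ is the $i$-th premise of $\Theta$.
\end{enumerate}
The {\it shape} of $u$ is its tree of nodes, in which each inner node is
labelled by the position of $v$ in $\Sigma\Delta$ and the leaves have no label.
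When two terms have the same shape we name their bound variables so that
corresponding nodes have the same $\Sigma$ and $A$.

\head{Definition} Branch, Cyclic Type

A {\it state} is a pair $(\Sigma,X)$ of an environment and an even variable
declared in it, the {\it goal}. If $T=\Pi\Delta.X$, the initial state is
$(\Delta,X)$. A {\it step} from $(\Sigma,X)$ chooses a hypothesis
$y:\Pi\Theta.X$ of $\Sigma$ and a clear premise $A_i=\Pi\Delta'.X'$ of $\Theta$.
It extends $\Sigma$ by the type variables of $\Theta$ and by $\Delta'$, and the
new goal is $X'$. The number $i\geq1$ is the {\it direction} of the step. A
{\it branch} is a finite sequence of steps from the initial state. The type $T$
is {\it cyclic} if two states of some branch have the same goal.

The path from the root of a long term to a clear node is a branch. Conversely
every branch is such a path in a long term of the context $[w:\bot]$. To build
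this term, take $\bot$ for all the type arguments of the chosen hypotheses, and
fill the other arguments and the last body with long forms of terms $(w~C)$.

\head{Proposition 3} It is decidable whether $T$ is cyclic. If it is not, it has
finitely many branches and finitely many shapes, and they can be listed. If it
is, there is an ultimately periodic sequence $d_0,d_1,\dots$ each finite prefix
of which is the sequence of directions of a branch.

\pf Consider a branch whose states, except perhaps the last, have distinct
goals. It chooses each hypothesis at most once. The sum of the sizes of the
types of the hypotheses not yet chosen decreases at each step, since
$\Pi\Theta.X$ is replaced by the premises of one $A_i$. So the length of the
branch is at most the size of $T$. A state allows finitely many steps, and the
first two claims follow.

Suppose that a branch goes from $(\Sigma,X)$ to $(\Sigma',X)$ by a non-empty
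sequence of steps. The same steps can be taken, with fresh names, from any state
with goal $X$ whose environment extends $\Sigma$, and they lead to another such
state. So they can be repeated for ever.

\section{Parametricity}

In this section terms are taken in one infinite context, which declares
infinitely many type variables and infinitely many variables of each type. Up to
renaming it contains every finite context.

\head{Definition} Admissible Relation

An {\it admissible relation} between types $C$ and $C'$ is a set of pairs
$(t,t')$, with $t:C$ and $t':C'$, that is closed under $\equiv$ on each side and
contains all the pairs in which $t$ is stuck. The {\it full} relation, which
contains all pairs, is admissible.

A {\it valuation} $\rho$ assigns to type variables a left type, a right type and
an admissible relation between them. We define $\sem{A}\rho$ as follows.
\begin{itemize}
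\item $\sem{X}\rho=\rho(X)$.
\item $(t,t')\in\sem{A\ra B}\rho$ if $((t~s),(t'~s'))\in\sem{B}\rho$ for all
$(s,s')\in\sem{A}\rho$.
\item $(t,t')\in\sem{\Pi X.A}\rho$ if
$((t~C),(t'~C'))\in\sem{A}(\rho,X\mapsto R)$ for all $C$, $C'$ and all
admissible $R$ between them.
\end{itemize}
These relations are admissible, because application preserves stuck terms.

\head{Proposition 4} If $t$ has type $A$ in a context that declares only term
variables of type $\bot$, then $(t,t)\in\sem{A}$. If $(t,t')\in\sem{T}$, then
every test that accepts $t$ accepts $t'$.

\pf Let $\Gamma\vdash t:A$. Let $\theta$ and $\theta'$ replace the type
variables of $\Gamma$ by the left and right types of a valuation $\rho$, and its
term variables by related terms. Then $(t\theta,t\theta')\in\sem{A}\rho$, by the
usual induction on $t$. Variables and applications to terms are immediate.
Abstractions use closure under $\equiv$. Applications to types use the
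admissibility of $\sem{B}\rho$ and the identity
$\sem{A[X\la B]}\rho=\sem{A}(\rho,X\mapsto\sem{B}\rho)$. A variable is stuck,
hence related to itself, and this gives the first claim.

Let $K$ accept $t$. By the first claim $((K~t),(K~t'))\in\sem{\Bool}$. Take
fresh variables $P$, $p:P$ and $q:P$. Let $R$ be the set of pairs $(s,s')$ of
types $\Bool$ and $P$ such that $s\equiv\true$ implies $s'\equiv p$. It is
admissible and contains $(\true,p)$ and $(\false,q)$. So it relates
$(K~t~\Bool~\true~\false)$ to $(K~t'~P~p~q)$. Hence $(K~t'~P~p~q)\equiv p$ and
$(K~t')\equiv\true$.

\head{Proposition 5} Let $u$ and $u'$ be long terms of type $T$ with the same
shape. If all the opaque calls of $u$ are dead, then every test that accepts $u$
accepts $u'$.

\pf Let $t$ and $t'$ be corresponding nodes, with data $(\Sigma,A,\sigma)$ and
$(\Sigma,A,\sigma')$. Consider a valuation $\rho$ and substitutions $\theta$,
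$\theta'$ such that:
\begin{itemize}
\item $\theta$ and $\theta'$ replace the even variables of $\Sigma$ by their
left and right types in $\rho$;
\item for each odd variable $Q$ of $\Sigma$, $\rho(Q)$ is the full relation
between $Q\sigma\theta$ and $Q\sigma'\theta'$;
\item $(y\theta,y\theta')\in\sem{B}\rho$ for each $y:B$ in $\Sigma$, and no
variable outside $\Sigma$ is substituted.
\end{itemize}
We show that $(t\theta,t'\theta')\in\sem{A}\rho$ by induction on the shape below
$t$. At the root this gives $(u,u')\in\sem{T}$, and Proposition 4 applies.

Let $A=\Pi\Delta.X$. Apply the two terms to related arguments for $\Delta$, and
extend $\rho$, $\theta$, $\theta'$ accordingly. The three conditions still hold,
since $\Delta$ declares no odd variable. We must show that the results are in
$\rho(X)$. If $X$ is odd, this relation is full. Otherwise the results are
equivalent to the instances $(v~E)\theta$ and $(v'~E')\theta'$ of the bodies.

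If the nodes are leaves, then $v$ is in the context $\gamma$ of $u$ or $(v~E)$
is dead. In both cases $(v~E)\theta$ is stuck, and we conclude by admissibility.
If the nodes are inner, then $v=v'$ and
$(v\theta,v\theta')\in\sem{\Pi\Theta.X}\rho$. Instantiate the type variables of
$\Theta$ by the types in $E\theta$ and $E'\theta'$, with full relations. The
term arguments are then related by the induction hypothesis, so the results are
in $\rho(X)$.

\section{The Undecidability of Pattern Matching at Cyclic Types}

We build a test that walks down one path of a term and counts its steps.

\head{Definition} The Test $K_\delta$

Let $\delta$ be a unary primitive recursive function and let $D=\Nat\ra\Bool$.
For a component $A$, let $A^D$ be obtained by substituting $D$ for its free even
variables. By induction on components we define a list $L_A$ for each even $A$,
and a term $M_B$ of type $B^D$ for each odd $B$.
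\begin{itemize}
\item If $A=\Pi\Delta.X$, then $L_A$ is obtained from $\Delta$ by replacing each
type variable by $D$ and each $y:B$ by $M_B$.
\item If $B$ is opaque, then $M_B=(c~B^D)$.
\item Let $B=\Pi\Theta.Y$ be clear, let $z_1:A_1,\dots,z_l:A_l$ be the term
declarations of $\Theta$, and write $B^D=\Pi\Theta^D.D$. Then
$M_B=\lambda\Theta^D.\lambda n{:}\Nat.s$, where $s:\Bool$ is such that for every
number $m$
$$s[n\la\overline{m}]\eqb
\begin{cases}
\true & \text{if }\delta(m)=0,\\
(z_i~L_{A_i}~\overline{m+1}) & \text{if }\delta(m)=i,\ 1\leq i\leq l
\text{ and }A_i\text{ is clear},\\
\false & \text{otherwise.}
\end{cases}$$
\end{itemize}
The term $s$ is built effectively from conditionals, the successor and terms
representing the predicates $\delta(m)=i$. We let
$K_\delta=\lambda x{:}T.(x~L_T~\overline{0})$. This term is a test.

\head{Definition} Value of a Node

Let $\lambda\Delta\sigma.(v~E)$ be a clear node at depth $m$, with data
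$(\Sigma,A,\sigma)$. Its {\it value} is $((v~E)\theta~\overline{m})$. Here
$\theta$ replaces each even variable of $\Sigma\Delta$ by $D$, and each
hypothesis $y:B$ by $M_B$ with $Q\sigma\theta$ substituted for every free odd
variable $Q$.

\head{Proposition 6} Let $u$ be a long term of type $T$. The value of its root
is $\beta$-equivalent to $(K_\delta~u)$. The value of a clear leaf is stuck. The
value of an inner node at depth $m$ is $\beta$-equivalent to $\true$ if
$\delta(m)=0$, to the value of its child number $\delta(m)$ if this child exists
and is clear, and to $\false$ otherwise.

\pf The first claim follows by reducing $(u~L_T)$. The value of a clear leaf has
as its head $c$ or a variable of $\gamma$. The value of an inner node is an
instance of $M_B$, with $B$ clear, applied to $E\theta$ and $\overline{m}$. So
the three cases are those of the definition of $M_B$. In the second case $z_i$
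is replaced by $t_i\theta$, where $t_i$ is the child. Applying it to the
instance of $L_{A_i}$ extends $\theta$ to the telescope of $A_i$, and this gives
the value of the child.

\head{Theorem 1} Every cyclic type is hard.

\pf Let $d_0,d_1,\dots$ be given by Proposition 3. Given $f$, let $\delta(m)=0$
if $f(m)=0$, and $\delta(m)=d_m$ otherwise. This function is primitive
recursive. Let
$$a=\lambda c{:}\bot.(K_\delta~x)\qquad b=\lambda c{:}\bot.\true$$
Suppose that $k$ is the least zero of $f$. Take a long term $u$ that contains as
a path a branch with directions $d_0,\dots,d_k$. The nodes of this path at depths
$0,\dots,k$ are inner, so $(K_\delta~u)\eqb\true$ by Proposition 6.

Suppose that $f$ has no zero. Then $\delta$ has none. By Proposition 6 and
induction, the value of every clear node of every long term is stuck or
equivalent to $\false$. So there is no $\beta\eta$-solution.

\head{Remark} The type $\Nat$ is cyclic. So is $\Pi P.(P\ra P)\ra P$, which has
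no closed term. On the other hand the type of streams of booleans
$$\Pi R.(\Pi Q.Q\ra(Q\ra Q)\ra(Q\ra\Bool)\ra R)\ra R$$
is observationally infinite but not cyclic. We need a second reduction.

\section{The Undecidability of Pattern Matching at Observationally Infinite
Types}

Fix a unary primitive recursive function $f$, a number $k$ and a variable
$w:\bot$.

\head{Definition} Guard

For a type $C$, let
\begin{align*}
G(C)&=\Pi R.(\Nat\ra\bot\ra C\ra R)\ra R\\
g_C&=\lambda n{:}\Nat.\lambda z{:}\bot.\lambda q{:}C.(h_f~n~C~q~(z~C))\\
\inn_C(t)&=\lambda R.\lambda p{:}\Nat\ra\bot\ra C\ra R.(p~\overline{k}~w~t)
&&\text{for }t:C\\
\out_C(t)&=(t~C~g_C)&&\text{for }t:G(C)
\end{align*}
Only $\inn_C$ depends on $k$ and $w$. The term $g_C$ has no free term variable.

\head{Proposition 7} If $f(k)=0$ then $\out_C(\inn_C(t))\eqb t$. If $f$ has no
zero then every term of the form $(\out_C(t)~E)$ is dead.

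\pf The first claim follows from $(h_f~\overline{k})\eqb\true$. For the second,
the form of the term is preserved by substitution, so it is enough to show that
$\out_C(t)$ is stuck. This is clear if $t$ is stuck. Otherwise the long form of
$t$ is $\lambda R.\lambda p.(p~t_1~t_2~t_3)$, and
$\out_C(t)\equiv(h_f~s_1~C~s_3~(s_2~C))$ for some $s_1:\Nat$, $s_2:\bot$ and
$s_3:C$. By Proposition 2 this term is stuck or equivalent to $(s_2~C)$. The
latter is stuck too, since $s_2$ has type $\bot$.

\head{Remark} Here is the idea of the reduction for $T=\Id\ra\Id$. The equation
$$(x~\lambda Q.\lambda q{:}Q.(c~Q))=\lambda P.\lambda y{:}P.(c~G(P)~P~g_P)$$
forces $x$ to have the form
$\lambda i.\lambda P.\lambda y.\out_P(i~G(P)~t)$, and says nothing about $t$.
The equation $(x~(\lambda Q.\lambda q{:}Q.q)~\Bool~\true)=\true$ then requires
$t$ to supply a zero of $f$. At an arbitrary type we use an operator $W$ that
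inserts the guards and an operator $H$ that hides the numbers.

\head{Definition} The Operators $W$, $H$ and $V$

For a component $A$, let $A^*$ be obtained by substituting $G(Q)$ for each free
odd variable $Q$. If $A=\Pi\Delta.X$ is even, $\Delta^*$ is obtained by
replacing each premise $B$ of $\Delta$ by $B^*$.

If $A$ is even, $W_A$ maps terms of type $A$ to terms of type $A^*$. If $A$ is
odd, it maps terms of type $A^*$ to terms of type $A$. The operator $V_A$ has the
same typing. For $A=\Pi\Delta.X$ they are defined by induction:
$$\begin{array}{l|l|l}
A & W_A(t) & V_A(t)\\ \hline
\text{even, clear} & \lambda\Delta^*.(t~W(\Delta)) &
\lambda\Delta^*.(t~V(\Delta))\\
\text{odd, clear} & \lambda\Delta.(t~W(\Delta)) &
\lambda\Delta.(t~V(\Delta))\\
\text{even, opaque} & \lambda\Delta^*.\inn_X(t~W(\Delta)) &
\lambda\Delta^*.(c~G(X))\\
\text{odd, opaque} & \lambda\Delta.\out_X(t~W(\Delta)) &
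\lambda\Delta.\out_X(c~G(X))
\end{array}$$
The list $W(\Delta)$ is obtained from $\Delta$ by keeping the even variables,
replacing each odd variable $Q$ by $G(Q)$, and replacing each $y:B$ by $W_B(y)$.
The list $V(\Delta)$ is defined in the same way with $V_B(y)$.

The operator $H_A$ maps terms of type $A$ to terms of type $A$:
$$H_A(t)=\begin{cases}
\lambda\Delta.(t~H(\Delta))&\text{if }A\text{ is clear,}\\
\lambda\Delta.(c~X)&\text{if }A\text{ is opaque.}
\end{cases}$$
The list $H(\Delta)$ keeps all the type variables of $\Delta$ and replaces each
$y:B$ by $H_B(y)$.

We write $H_A^\sigma$ and $V_A^\sigma$ for these operators with a substitution
$\sigma$ applied to the free odd variables in their definitions, and $H_A^*$
when this substitution is $Q\mapsto G(Q)$. Note that $V$ does not depend on $k$
or $w$, and that $H$ does not depend on $f$ either.

\head{Proposition 8} Suppose that $f(k)=0$, and let $e$ have type $T$ in the
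context $[w:\bot]$. Every test that accepts $e$ accepts $W_T(e)$.

\pf For an admissible relation $R$ between $C$ and $C'$, let
$$R^\circ=\{(s,s')\mid(s,\out_{C'}(s'))\in R\}$$
This is an admissible relation between $C$ and $G(C')$. By Proposition 7,
$(s,s')\in R$ implies $(s,\inn_{C'}(s'))\in R^\circ$. For a valuation $\rho$,
let $\rho^\circ$ be obtained by replacing $\rho(Q)$ by $\rho(Q)^\circ$ for each
odd $Q$. We prove by induction on the component $A=\Pi\Delta.X$ that
\begin{align*}
(t,t')\in\sem{A}\rho&\ \Rightarrow\ (t,W_A(t'))\in\sem{A}\rho^\circ
&&\text{if }A\text{ is even,}\\
(t,t')\in\sem{A}\rho^\circ&\ \Rightarrow\ (t,W_A(t'))\in\sem{A}\rho
&&\text{if }A\text{ is odd.}
\end{align*}
Here the free type variables in $W_A$ are replaced by their right types in
$\rho$.

Let $A$ be even. Extend $\rho$ arbitrarily to the type variables of $\Delta$.
They are even, so $\rho^\circ$ is extended in the same way. For each premise $B$
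take arguments $(s,s')\in\sem{B}\rho^\circ$. By induction
$(s,W_B(s'))\in\sem{B}\rho$. Applying $t$ and $t'$ to these last pairs gives a
pair in $\rho(X)$. If $X$ is even this relation is $\rho^\circ(X)$. If $X$ is
odd, applying $\inn$ on the right gives a pair in $\rho^\circ(X)$. In both cases
we have obtained the results of applying $t$ and $W_A(t')$ to the given
arguments.

Let $A$ be odd. Extend $\rho$ arbitrarily to the type variables $Q$ of $\Delta$,
and for each premise $B$ take $(s,s')\in\sem{B}\rho$. By induction
$(s,W_B(s'))\in\sem{B}\rho^\circ$. Use the assumption on $(t,t')$ with the
relations $\rho(Q)^\circ$ and these last pairs. This gives a pair in
$\rho^\circ(X)$. If $X$ is even this relation is $\rho(X)$. If $X$ is odd,
applying $\out$ on the right gives a pair in $\rho(X)$, as required.

By Proposition 4, $(e,e)\in\sem{T}$. So $(e,W_T(e))\in\sem{T}$, and we use
Proposition 4 again.

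\head{Remark} We now compute $H$ and $V$ along the nodes of a long term. If $s$
stands in an environment with substitution $\sigma$, let $s^H$ be obtained by
substituting $H_B^\sigma(y)$ for each hypothesis $y:B$. Let $s^V$ be obtained by
substituting $V_B^\sigma(y)$, the variable $y$ then having type $B^*\sigma$. For
a clear node $t=\lambda\Delta\sigma.(v~E)$ with data $(\Sigma,A,\sigma)$, the
definitions give
\begin{equation}
H_A^\sigma(t^H)\eqb\lambda\Delta\sigma.(v~E)^H\qquad
V_A^\sigma(t^V)\eqb\lambda\Delta^*\sigma.(v~E)^V
\end{equation}
where the environment is $\Sigma$ on the left and $\Sigma\Delta$ on the right.
If the node is inner, with children $t_i$ of data $(\Sigma',A_i,\sigma')$, then
\begin{equation}
(v~E)^H\eqb(v~E_H)\qquad (v~E)^V\eqb(v~E_V)
\end{equation}
The list $E_H$ keeps the types of $E$ and replaces each $t_i$ by
$H_{A_i}^{\sigma'}(t_i^H)$. The list $E_V$ replaces each type $C$ by $G(C)$ and
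each $t_i$ by $V_{A_i}^{\sigma'}(t_i^V)$. If the body is an opaque call, with
$E=E_0E_1$ and $(v~E_0)$ of type $C$, then
\begin{equation}
(v~E)^H\eqb(c~C~E_1^H)\qquad (v~E)^V\eqb(c~G(C)~C~g_C~E_1^V)
\end{equation}
In the remaining case $v$ is in $\gamma$ and is not substituted.

\head{Definition} Quasi-closed Term

A long term of type $T$ is {\it quasi-closed} if it is typed in the context
$[w:\bot]$ and $w$ occurs only inside own arguments of opaque calls. In
particular a closed long term is quasi-closed.

\head{Proposition 9} Let $e$ be quasi-closed. Then $H_T(W_T(e))\eqb V_T(e)$, and
the $\beta$-normal form of $V_T(e)$ has no free variable other than $c$.

\pf By induction on components, $H_A^*(W_A(t))\eqb V_A(t)$ if $A$ is even, and
$W_A(H_A^*(t))\eqb V_A(t)$ if $A$ is odd. When $A$ is opaque this is immediate,
since $H_A^*$ discards its argument. When $A$ is clear and even, reduction
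applies $t$ to the terms $W_B(H_B^*(y))$, for $y:B$ in $\Delta$. When $A$ is
clear and odd, it applies $t$ to the types $G(Q)$ and the terms
$H_B^*(W_B(y))$. In both cases the induction hypothesis gives the list
$V(\Delta)$. Since $T$ is closed, $H_T^*=H_T$, and the first claim follows.

Expand $V_T(e)$ by (1), (2) and (3). Equation (3) erases the own arguments of
the opaque calls, hence every occurrence of $w$. The second claim follows by
confluence.

\head{Proposition 10} Let $e$ be quasi-closed, and let $u$ be a long term of type
$T$ in a context $\gamma$. If $H_T(u)\equiv V_T(e)$, then $u$ has the shape of
$e$, and each opaque call of $u$ is equivalent to a term of the form
$(\out_C(s)~E)$.

\pf Let $t$ and $t'$ be nodes of $u$ and $e$, with data $(\Sigma,A,\sigma)$ and
$(\Sigma,A,\tau)$. Suppose that $Q\sigma=G(Q\tau)$ for each odd variable $Q$ of
$\Sigma$, and that
$$H_A^\sigma(t^H)\equiv V_A^\tau(t'^V)$$
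The roots satisfy these assumptions. We prove by induction on $t'$ that the
shapes below $t$ and $t'$ are equal and that the opaque calls in $t$ have the
required form.

If $A$ is opaque, both nodes are leaves and there is no opaque call to consider.
Otherwise let $(v~E)$ and $(v'~E')$ be the bodies. By (1),
$(v~E)^H\equiv(v'~E')^V$. Since $e$ is quasi-closed, $v'$ is not $w$. So, after
reduction, the head of the right-hand side is $v'$ if $t'$ is inner, and $c$
otherwise. The head of the left-hand side is $c$ if $(v~E)$ is an opaque call,
and $v$ otherwise. As $c$ is not in $\gamma$, there are only two cases.

In the first case both nodes are inner and $v=v'$. Compare the arguments in (2).
Each type in $E$ is the image under $G$ of the corresponding type in $E'$, and
each pair of corresponding children satisfies the assumptions. We conclude by
induction.

In the second case both bodies are opaque calls, so both nodes are leaves. By (3)
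$$(c~C~E_1^H)\equiv(c~G(C')~C'~g_{C'}~(E'_1)^V)$$
where $C$ and $C'$ are the types of $(v~E_0)$ and $(v'~E'_0)$. So $C=G(C')$, and
$E_1$ consists of the type $C'$, a long term $g$ with $g^H\equiv g_{C'}$, and a
list $E_2$.

We claim that no hypothesis of $\Sigma\Delta$ occurs in $g$. Otherwise take an
occurrence that is not inside the arguments of another one. The head variables
above it are not substituted, so its position survives in the long form of
$g^H$. By the definition of $H$, the head at this position is the same
hypothesis or $c$. This is impossible, because $g_{C'}$ has no free term
variable. Hence $g=g^H\equiv g_{C'}$, and
$(v~E)\equiv(\out_{C'}(v~E_0)~E_2)$.

\head{Theorem 2} Let $e$ and $e'$ be long terms of type $T$ with the same shape,
$e$ being quasi-closed. If some test $K$ accepts $e$ and does not accept $e'$,
then $T$ is hard.

\pf Given $f$, compute the $\beta$-normal form $r_f$ of $V_T(e)$, and let
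\begin{align*}
a&=\lambda c{:}\bot.\lambda p{:}T\ra\Bool\ra\Bool.(p~H_T(x)~(K~x))\\
b&=\lambda c{:}\bot.\lambda p{:}T\ra\Bool\ra\Bool.(p~r_f~\true)
\end{align*}
The term $b$ is closed by Proposition 9.

Suppose that $f(k)=0$, and let $u=W_T(e)$, in the context $[w:\bot]$. By
Proposition 9, $H_T(u)\eqb r_f$. By Proposition 8, $(K~u)\equiv\true$, hence
$(K~u)\eqb\true$. So $u$ is a $\beta$-solution.

Suppose that $f$ has no zero and that $u$ is a $\beta\eta$-solution, which we may
take long. By Propositions 10 and 7, $u$ has the shape of $e'$ and all its
opaque calls are dead. Since $K$ accepts $u$, it accepts $e'$ by Proposition 5.
This is a contradiction.

\head{Theorem 3} Let $T$ be an observationally infinite closed type of system
$F$. Then $T$ is hard. Hence matching at $T$ is undecidable, and
$\Sigma^0_1$-complete, both modulo $\beta$ and modulo $\beta\eta$.

\pf If $T$ is cyclic we use Theorem 1. Otherwise there are finitely many shapes,
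by Proposition 3. So two closed long terms with the same shape are separated by
a test, and we use Theorem 2.

\head{Remark} In Theorem 1 the unknown occurs once and $b$ is fixed. In Theorem 2
the pattern $a$ does not depend on $f$, so this one pattern has an undecidable
set of closed instances. An example is $T=\Bool\ra\Bool$. The long forms of the
identity and of the usual negation both have a single leaf as their shape, and
the test $\lambda x{:}T.(x~\true)$ separates them.

\section{The Boundary of Decidability}

\head{Definition} Elementary, Positive and Algebraic Types

A hypothesis is {\it polymorphic} if the telescope of its type declares a type
variable. The closed type $T$ is
\begin{itemize}
\item {\it elementary} if it is not cyclic and no branch reaches a state that has
a polymorphic hypothesis;
\item {\it positive} if it has no odd variable;
\item {\it algebraic} if, for every component $\Pi\Delta.X$, each type variable
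declared in $\Delta$ is the target of a premise of $\Delta$, and is equal to $X$
if it is odd.
\end{itemize}
By Proposition 3 it is decidable whether a type is elementary.

\head{Theorem 4} Matching at an elementary type is decidable, both modulo
$\beta$ and modulo $\beta\eta$.

\pf No state reached by a branch declares an odd variable. So in a long term of
type $T$ all the nodes are clear, the inner nodes have no type argument, and
there is no opaque call. The head of each leaf is therefore in $\gamma$. Let $S$
be the set of long terms of type $T$, in the context $[w:\bot]$, in which the
body of each leaf is $(w~X)$, with $X$ the target of its component. Such a term
is determined by its shape, so $S$ is finite and can be listed. We show that a
solvable problem has a solution among the finitely many $\eta$-reducts of
elements of $S$.

Let $u$ be a $\beta$-normal solution, in either sense, in a context $\gamma$ that
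does not declare $w$. In $u$, replace each outermost maximal application $(v~E)$
with $v$ in $\gamma$ by $\lambda\Xi.(w~X)$, where $\Pi\Xi.X$ is its type. The
result $u'$ is $\beta$-normal. Its long form is that of $u$ with the bodies of
the leaves replaced by terms $(w~X)$, so it belongs to $S$.

It remains to see that $u'$ is a solution. We use the classical genericity
argument. Write $s\sqsubseteq s'$ if $s'$ is obtained from $s$ by replacing some
disjoint subterms of the form $(v~E)$ with $v$ in $\gamma$. This relation is
preserved when related terms, or equal types, are substituted for a variable
outside $\gamma$. Suppose that $s\sqsubseteq s'$ and that $s$ $\beta$-reduces in
one step to $s_1$. If the redex lies inside a replaced subterm, then
$s_1\sqsubseteq s'$. Otherwise $s'$ has a redex at the same position, and
contracting it gives a term $s'_1$ with $s_1\sqsubseteq s'_1$.

Now $a[x\la u]\sqsubseteq a[x\la u']$. So the $\beta$-normal form $b_0$ of
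$a[x\la u]$ satisfies $b_0\sqsubseteq b_1$ for some $\beta$-reduct $b_1$ of
$a[x\la u']$. The term $b_0$ is an $\eta$-reduct of the long form of $b$, so it
is closed. Hence $b_1=b_0$ and $a[x\la u']\eqb a[x\la u]$.

\head{Theorem 5} Let $T$ be a closed type that is positive or algebraic. If $T$
is elementary, matching at $T$ is decidable. Otherwise it is
$\Sigma^0_1$-complete. This holds both modulo $\beta$ and modulo $\beta\eta$.

\pf By Theorems 1 and 4, we may assume that $T$ is not cyclic and that a branch,
with directions $d_0,\dots,d_{m-1}$, reaches a state $(\Sigma,X)$ that has a
polymorphic hypothesis $y:B$. Then $T$ is not positive, so it is algebraic. We
check the assumptions of Theorem 2.

In an algebraic type a hypothesis with an even target is not polymorphic. So no
step introduces an odd variable, and in every state reached by a branch the
premises of such a hypothesis are all clear. Moreover the goal of every such
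state is the target of some hypothesis, declared in the same telescope. We define
a {\it default term} for each of these states, a long term whose type is the
goal. It is such a hypothesis applied to the terms $\lambda\Delta_i.p_i$, where
$\Delta_i$ is the telescope of its $i$-th premise and $p_i$ is the default term
of the state reached in direction $i$. This recursion ends because the lengths
of the branches are bounded. Let $p$ be the default term of $(\Sigma,X)$.

We have $B=\Pi\Theta.Y$, where $Y$ is the only type variable declared in
$\Theta$, and $\Theta$ contains a declaration $z_j:A_j$ with $A_j=\Pi\Xi.Y$. Let
$q$ be the application of $y$ to the type $X$ for $Y$, to the term
$\lambda\Xi[Y\la X].p$ for $z_j$, and to the long form of $(w~A_i[Y\la X])$ for
each other premise $A_i$.

Let $e$ be the long term that contains the branch as a path, has arguments
$\lambda\Delta_i.p_i$ made of default terms off this path, and has $q$ as its
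last body. Let $e'$ be the same term with $(w~X)$ in place of $q$. The term $q$
is an opaque call, so $e$ is quasi-closed and has the shape of $e'$.

Let $\delta(n)=d_n$ for $n<m$, and $\delta(n)=0$ for $n\geq m$. Define $K$ like
$K_\delta$, except that for the component $B$ we take the projection
$$M_B=\lambda\Theta^D.(z_j~L_{A_j})$$
The statements of Proposition 6 about the root and the inner nodes still hold,
with the same proof. So $(K~e')\equiv(w~D~\overline{m})$, which is stuck. Also
$$(K~e)\equiv(q\theta~\overline{m})\equiv(p\theta~\overline{m})\equiv\true$$
where $\theta$ is the substitution that defines the value of the last node. The
last equivalence holds because the head of $p$ is a hypothesis of clear type and
$\delta(m)=0$. By Theorem 2, $T$ is hard.

\head{Corollary} Let $T$ be built from $\Id$, $\Bool$ and $\Nat$ with arrows and
the operations
\begin{align*}
A\times B&=\Pi R.(A\ra B\ra R)\ra R\\
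A+B&=\Pi R.(A\ra R)\ra(B\ra R)\ra R\\
\List(A)&=\Pi R.R\ra(A\ra R\ra R)\ra R
\end{align*}
If only $\Id$, $\Bool$, $\times$ and $+$ are used, matching at $T$ is decidable.
Otherwise it is $\Sigma^0_1$-complete.

\pf Each type variable of $T$ is the target of the component that declares it and
of one of its premises, so $T$ is algebraic. In a product or a sum, a step leads
to one of the two factors, with a fresh goal. In $\Id$ and $\Bool$ there is no
step. None of these four types introduces a polymorphic hypothesis. So in the
first case $T$ is elementary. In the second case a branch leads to an outermost
occurrence of $\Nat$, of $\List(A)$ or of $A\ra B$. The first two make $T$
cyclic. The third introduces a hypothesis of the closed type $A$, which is
polymorphic.

\head{Proposition 11} The type $\bot\ra\bot$ has infinitely many closed terms
modulo $\beta\eta$, and matching at this type is decidable, both modulo $\beta$
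and modulo $\beta\eta$.

\pf The terms $\lambda z{:}\bot.(z~\bot\dots\bot)$ are distinct
$\beta\eta$-normal forms.

Let $\langle a,b\rangle$ be a problem with $a$ $\beta$-normal. If $x$ does not
occur in $a$ we compare $a$ and $b$. Otherwise choose a maximal application
$(x~E)$ in $a$ that is not inside an argument of $x$. Let $N$ be the size of the
long form of $b$, counting all the nodes of its syntax tree, types included. Let
$u$ be a $\beta$-normal solution. The $\beta$-normal form $b_0$ of $a[x\la u]$ is
closed, has size at most $N$, and contains the $\beta$-normal form of
$(u~E[x\la u])$ as a subterm. So $u$ is not of the form $(v~F)$ with $v$ a
variable, and $u=\lambda z{:}\bot.t$. We show that $u$ is closed and that $t$ has
size at most $N+1$. This leaves finitely many candidates.

This is clear if $E$ is empty. Otherwise let $s$ be the $\beta$-normal form of
the first element of $E[x\la u]$. Having type $\bot$, it is of the form $(v~F)$
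or $\lambda P.(v~F)$. In the second case $P$ occurs in $F$, because $(v~F)$ has
type $P$ and $P$ is not free in the type of $v$. So for every type $C$, the
$\beta$-normal form of $(s~C)$ is an application of a variable that contains $C$
and is at least as large as $(z~C)$.

The $\beta$-normal form $t_1$ of $t[z\la s]$ is obtained by replacing each
$(z~C)$ by this application and each other occurrence of $z$ by $s$, since this
leaves no redex. So $t_1$ is at least as large as $t$ and contains all the free
variables of $u$. It has type $\bot$. Applying it to the normal forms of the
remaining arguments creates at most one redex. Contracting this redex removes
one $\lambda P$ from $t_1$ and substitutes a type for $P$. So the resulting
subterm of $b_0$ contains all the free variables of $u$, and its size is at least
that of $t$ minus one.

\section*{Conclusion}

The undecidability of pattern matching in system $F$ does not depend on the
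unknown being a number. It holds at every observationally infinite closed type.
Among the closed types that are positive or algebraic, the problem is decidable
exactly at the elementary ones, where it is enough to try a finite list of
candidates that depends only on the type.

We have not classified all closed types. For instance we do not know whether
matching is decidable at $\Pi P.\Pi Q.(Q\ra Q)\ra\bot\ra P$. Our reductions use
solutions with one free variable of type $\bot$, as the definition of
\cite{Dowek} allows, and we make no claim about the variant in which solutions
must be closed. Finally, closed types have infinite order in the sense of
\cite{Dowek}, so our results do not address the question asked there about
unknowns of finite order.

\end{document}
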